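# A Minimax Optimal Working Set Rule for Lasso with Non-Convex Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A working set algorithm is efficient when it reaches the relevant features without selecting many others. FireWorks selects features from a running average of past residuals, whereas the classical rule looks only at the last residual. We ask what an algorithm should remember about its residuals, and show that averaging *squared* correlations is exactly optimal. For a $k$-sparse target with large enough weights and a restricted isometry constant $\delta$, the resulting algorithm captures the support within $N=\lfloor k/(1-\delta^2)\rfloor$ selections, whatever the concave penalty and the inner solver. For $k\ge3$, no deterministic rule based on residual correlations can guarantee $N-1$, and both existing rules can need almost $4N$. With the penalty removed, the algorithm is a parameter-free greedy pursuit. It recovers every $k$-sparse vector in fewer than $m$ steps when $\delta_m<\sqrt{1-k/m}$, which for $m\ge4k/3$ is the sharp condition for basis pursuit.

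## 1 Introduction

Sparse regression with the Lasso, SCAD, MCP or log sum penalty is commonly solved through a sequence of small problems. A working set algorithm fits a model on a few features, correlates the residual with all the others, and uses these correlations to decide which feature comes next.

Rakotomamonjy et al. (2020) compare two ways of making this decision. MaxVC (Boisbunon et al., 2014) takes the feature whose optimality condition is most violated by the current residual. Their own algorithm, FireWorks, adapts Blitz (Johnson and Guestrin, 2015) to non-convex penalties. It maintains a *feasible residual*, which is a weighted average of past residuals, and selects the features whose constraints this average approaches. The two rules thus differ in their memory. This raises a question that we have not seen asked: which memory of the residuals leads to the fewest selected features, and how few is that?

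Existing analyses of working sets have other aims. They prove convergence to stationarity (Rakotomamonjy et al., 2020; Bertrand et al., 2022), or bound progress and working set sizes on convex problems in terms of the suboptimality (Johnson and Guestrin, 2018; Cheng and Wong, 2025). For non-convex penalties, Zhao et al. (2018) keep the iterates sparse by following a regularization path.

The closest results come from compressed sensing and involve the restricted isometry constants $\delta_m$. Without a penalty, MaxVC is orthogonal matching pursuit. It succeeds in $k$ steps under the sharp condition $\delta_{k+1}<1/\sqrt{k+1}$ (Mo, 2015), and in $30k$ steps if $\delta_{31k}<1/3$ (Zhang, 2011). Basis pursuit succeeds if $\delta_m<\sqrt{1-k/m}$ for some $m\ge4k/3$, and this is sharp (Cai and Zhang, 2014). The published conditions that we know for greedy and hard thresholding methods at these orders are more restrictive (Table 1).

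| Order $m$ | Published condition on $\delta_m$ | This work |
|---|---|---|
| $3k$ | 0.618, iterative hard thresholding (Zhao and Luo, 2023) | 0.816 |
| $4k$ | 0.55, pursuit with replacement (Axiotis and Sviridenko, 2020) | 0.866 |
| $31k$ | 0.83, pursuit with replacement (Axiotis and Sviridenko, 2020) | 0.983 |

*Table 1: Upper bounds on $\delta_m$ that suffice to recover $k$-sparse vectors.*

We apply the line search of FireWorks to squared correlations and call the result *SquareWorks*. We obtain four results.

1. SquareWorks captures the support within $N=\lfloor k/(1-\delta^2)\rfloor$ selections, and the guarantee is stable under noise and inexact inner solutions. This single bound reaches both the condition of Mo and that of Cai and Zhang.
2. The number $N$ is exactly minimax over all deterministic selection rules. Without a penalty, FireWorks is optimal up to a constant, but both FireWorks and MaxVC can lose a factor approaching four.
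3. With pruning, every working set stays small. No regularization path is needed, and the objective need not be convex along sparse directions.
4. For an arbitrary response, $\lceil\kappa k\rceil$ selections match the best $k$-sparse least squares fit, where $\kappa$ is the restricted condition number. Optimal iterative thresholding needs $(2\kappa-1)k$ features (Liu and Barber, 2020), and every deterministic selection rule needs $\kappa(k-1)+1$.

**Notation.** The design $X\in\mathbb R^{n\times d}$ has columns $x_j$. Index sets are calligraphic, and $X_{\mathcal A}$ and $z_{\mathcal A}$ denote restrictions to $\mathcal A$. Weight vectors always lie in $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm.

## 2 Sparse regression with non-convex regularizers

### 2.1 The problem and its stationary points

The objective is
$$f(w)=\tfrac12\|y-Xw\|^2+\sum_{j=1}^d\rho(|w_j|),\tag{1}$$
where $\rho$ is non-decreasing, concave and differentiable on $[0,\infty)$, with $\rho'(0)=\lambda\ge0$. The case $\lambda=0$ is least squares. With $z=X^\top(y-Xw)$, Fermat's condition for feature $j$ reads
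$$z_j=\operatorname{sign}(w_j)\rho'(|w_j|)\ \text{ if }w_j\ne0,\qquad |z_j|\le\lambda\ \text{ if }w_j=0.\tag{2}$$

**Example 1.** MCP and SCAD with parameter $\theta$ satisfy $\rho'(u)\ge\lambda-u/\theta$. The log sum penalty $\rho(u)=\lambda\theta\log(1+u/\theta)$ satisfies $\rho'(u)\ge\lambda-\lambda u/\theta$.

### 2.2 The design and the target

Let $\delta_m$ be the smallest $\delta\ge0$ such that $(1-\delta)\|h\|^2\le\|Xh\|^2\le(1+\delta)\|h\|^2$ for every $h$ with at most $m$ non-zero entries. Throughout, $\delta\in(0,1)$ and
$$\sigma=\sqrt{1-\delta^2},\qquad\kappa=\frac{1+\delta}{1-\delta},\qquad N=\Big\lfloor\frac k{1-\delta^2}\Big\rfloor=\Big\lfloor\frac{(\kappa+1)^2}{4\kappa}\,k\Big\rfloor .$$
Any design whose extreme $m$-sparse eigenvalues have ratio at most $\kappa$ satisfies $\delta_m\le\delta$ after multiplication by a scalar.

We write $y=Xw^\star+e$, where $w^\star$ has support $\mathcal S$ of size $k\ge1$. The noise level is
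$$\varepsilon_m=\max_{|\mathcal U|\le m}\|X_{\mathcal U}^\top e\|\le\sqrt m\,\|X^\top e\|_\infty .$$

## 3 Mean-square working set algorithm and analysis

### 3.1 Restricted problems and their residuals

We call $w$ *stationary on* $\mathcal A$ if it is supported in $\mathcal A$ and satisfies (2) for all $j\in\mathcal A$. Since $0\le\rho'\le\lambda$, such a point satisfies
$$|z_j|\le\lambda\ \text{ for }j\in\mathcal A,\qquad w_jz_j\ge0\ \text{ for all }j.\tag{3}$$
The first property is Proposition 1 of Rakotomamonjy et al. (2020). The second lets us bound the correlations of irrelevant features by those of relevant ones.

**Lemma 1.** *Assume $\delta_m\le\delta$. Let $w$ be stationary on some set, and let $\mathcal U\supseteq\mathcal S\cup\operatorname{supp}(w)$ have at most $m$ elements. Then*
$$(1-\delta)\|w-w^\star\|\le\|z_{\mathcal S}\|+\varepsilon_m,\tag{4}$$
$$\sigma\Big(\sum_{j\in\mathcal U\setminus\mathcal S}(|z_j|+\sigma|w_j|)^2\Big)^{1/2}\le\delta\|z_{\mathcal S}\|+3\varepsilon_m.\tag{5}$$

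The proof is in the supplementary material. Inequality (5) is a variant of the Kantorovich inequality, and estimates of this kind have been used to bound the support of a single Lasso solution (Zhang and Huang, 2008). What matters here is that it compares sums of squares, so it survives averaging squared correlations over iterations.

### 3.2 The SquareWorks algorithm

Let $r_t=y-Xw_t$ and $z_t=X^\top r_t$. Starting from $s_0=0$, FireWorks sets $s_{t+1}=(1-\alpha_t)s_t+\alpha_tr_t$, with the largest $\alpha_t\in[0,1]$ such that $\|X^\top s_{t+1}\|_\infty\le\lambda$. When one feature is added per iteration, it is a feature that limits this step.

Write $\alpha_t=\lambda\eta_t/(1+\lambda\Theta_{t+1})$, where $\Theta_T=\sum_{t<T}\eta_t$. Then $s_T=\lambda(1+\lambda\Theta_T)^{-1}\sum_{t<T}\eta_tr_t$, and feasibility becomes
$$\Big|\sum_{t<T}\eta_tz_{t,j}\Big|\le1+\lambda\Theta_T\quad\text{for all }j.\tag{6}$$
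This form also makes sense for $\lambda=0$.

We change two things. Correlations are squared before they are averaged, and a feature kept in the working set is charged $\lambda^2$, so that its constraint stays tight. In Algorithm 1, $b_{t,j}$ is the slack of feature $j$.

> **Algorithm 1: SquareWorks**
>
> **Input:** $X$, $y$, $\rho$. Set $\mathcal A_0=\emptyset$ and $b_{0,j}=1$ for all $j$.
>
> **For** $t=0,1,\dots$
> 1. Find any $w_t$ that is stationary on $\mathcal A_t$.
> 2. Compute $z_t=X^\top(y-Xw_t)$. If $\|z_t\|_\infty\le\lambda$, **return** $w_t$.
> 3. Set $\mathcal P_t=\mathcal A_t$ (*without pruning*) or $\mathcal P_t=\operatorname{supp}(w_t)$ (*with pruning*).
> 4. Set $v_{t,j}=\lambda^2$ for $j\in\mathcal P_t$, and $v_{t,j}=z_{t,j}^2$ otherwise.
> 5. Let $\eta_t=\min\{b_{t,j}/(v_{t,j}-\lambda^2):v_{t,j}>\lambda^2\}$, and let $j_t$ be any minimizer.
> 6. Set $b_{t+1,j}=b_{t,j}-\eta_t(v_{t,j}-\lambda^2)$ for all $j$.
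> 7. Set $\mathcal A_{t+1}=\mathcal P_t\cup\{j_t\}$.

By (3), the minimum in line 5 is over a non-empty set disjoint from $\mathcal A_t$. A returned point is stationary for the full problem. As with MaxVC, a selection costs one product with $X^\top$ and $O(d)$ further operations. Neither $k$ nor $\delta$ is an input.

**Relation with primal-dual covering algorithms.** For $\lambda=0$, each feature pays its squared correlation toward a unit price and enters once it has paid in full. This accounting goes back to the vertex cover algorithm of Bar-Yehuda and Even (1981), which Fujito (1999) extended to submodular cover. We borrow their idea of comparing the payments of the selected elements with those of an optimal set. Lemma 1 provides the comparison.

### 3.3 Guarantees of the algorithm

**Proposition 1.** *For all $t$ and $j$ we have $z_{t,j}^2\le v_{t,j}$. For all $T$ and $j$,*
$$\sum_{t<T}\eta_tv_{t,j}\le1+\lambda^2\Theta_T .$$
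*If $j\in\mathcal A_T$, equality holds, and moreover $\sum_{t<T}\eta_tz_{t,j}^2\ge1$.*

*Proof.* The first claim follows from (3). The difference between the two sides of the display is $b_{T,j}$. Line 5 keeps all slacks non-negative, and line 6 sets the slack of $j_t$ to zero and leaves those of $\mathcal P_t$ unchanged. By induction, the slacks vanish on $\mathcal A_T$. For the last claim, apply the equality at the first index $T'$ with $j\in\mathcal A_{T'}$, noting that $v_{t,j}=z_{t,j}^2$ for $t<T'$. ∎

**Theorem 1.** *Let $m>k$ and assume $\delta_m\le\delta<\sqrt{1-k/m}$. Put*
$$\gamma=\sigma\sqrt{m/k-1}-\delta>0,\qquad\beta=\frac{1+1/\gamma}{1-\delta}\,\big(\lambda\sqrt k+3\varepsilon_m\big).$$
*Then Algorithm 1 without pruning produces an iterate with $t\le m-1$ and $\|w_t-w^\star\|\le\beta$. In particular, $\mathcal A_t$ contains every $j$ with $|w^\star_j|>\beta$. If the run is cut off after at most $m-1$ selections, its last iterate $\hat w$ satisfies*
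$$\|\hat w-w^\star\|\le(1+\sqrt\kappa)\beta+\frac{\lambda\sqrt m+\varepsilon_m}{1-\delta}.$$

*Proof.* The inequality $\gamma>0$ is equivalent to $1-\delta^2>k/m$. We have $|\mathcal A_t|=t$, and $|\mathcal A_t\cup\mathcal S|$ starts at $k$ and grows by at most one per iteration. If the algorithm stops while $|\mathcal A_t\cup\mathcal S|\le m-1$, then $\|z_{t,\mathcal S}\|\le\lambda\sqrt k$, and (4) gives the first claim.

Otherwise, let $T$ be the first index with $|\mathcal A_T\cup\mathcal S|=m$. Then $1\le T\le m$, and $\Theta_T\ge\eta_0>0$. For each $t<T$, inequality (5) with $\mathcal U=\mathcal A_T\cup\mathcal S$ gives
$$\sigma\|z_{t,\mathcal A_T\setminus\mathcal S}\|\le\delta\|z_{t,\mathcal S}\|+3\varepsilon_m .$$
Apply the seminorm $(\sum_{t<T}\eta_t(\cdot)^2)^{1/2}$ to both sides. The triangle inequality and Proposition 1 give
$$\sigma\sqrt{m-k}\le\delta\sqrt{k(1+\lambda^2\Theta_T)}+3\varepsilon_m\sqrt{\Theta_T}\le\delta\sqrt k+(\lambda\sqrt k+3\varepsilon_m)\sqrt{\Theta_T}.$$
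Hence $\sqrt{k/\Theta_T}\le(\lambda\sqrt k+3\varepsilon_m)/\gamma$. Proposition 1 also gives $\sum_{t<T}\eta_t\|z_{t,\mathcal S}\|^2\le k(1+\lambda^2\Theta_T)$, so some $t<T$ has $\|z_{t,\mathcal S}\|\le\lambda\sqrt k+\sqrt{k/\Theta_T}$. The first claim again follows from (4).

Finally, let $\mathcal A\supseteq\mathcal A_t$ be the working set of $\hat w$, let $z$ be its correlation vector, and put $h=w^\star-\hat w$. Then $\|h_{\mathcal S\setminus\mathcal A}\|\le\beta$ and
$$X_{\mathcal A}^\top X_{\mathcal A}h_{\mathcal A}=z_{\mathcal A}-X_{\mathcal A}^\top e-X_{\mathcal A}^\top X_{\mathcal S\setminus\mathcal A}h_{\mathcal S\setminus\mathcal A}.$$
The singular values of $X_{\mathcal A}$ and $X_{\mathcal S\setminus\mathcal A}$ lie in $[\sqrt{1-\delta},\sqrt{1+\delta}]$. With (3), this yields $\|h_{\mathcal A}\|\le(\lambda\sqrt m+\varepsilon_m)/(1-\delta)+\sqrt\kappa\,\beta$. ∎

Taking $m=N+1$ gives the announced count.

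**Corollary 1.** *If $\delta_{N+1}\le\delta$ and $\min_{j\in\mathcal S}|w_j^\star|>\beta$, Algorithm 1 without pruning has selected all of $\mathcal S$ after at most $N$ selections. If $\lambda=0$ and $e=0$, then $\beta=0$, and the algorithm returns $w^\star$ after at most $N$ selections.*

Theorem 1 covers the beginning of a run. With pruning, we can control the whole run.

**Theorem 2.** *Let $\lambda>0$ and $\rho'(u)\ge\lambda-\sigma u$ for all $u\ge0$. Let $q\ge1$ be an integer, put $m=k+2q-1$, and assume*
$$\delta_m\le\delta,\qquad\sigma\sqrt q>\delta\sqrt k+3\varepsilon_m/\lambda .$$
*Then Algorithm 1 with pruning satisfies $|\mathcal A_t\setminus\mathcal S|<q$ at every iteration. If it stops, it returns a stationary point of (1) within distance $(\lambda\sqrt k+\varepsilon_m)/(1-\delta)$ of $w^\star$.*

The proof is in the supplementary material. For $e=0$ we may take $q=N-k+1$, so no working set has more than $N$ elements. With noise, $q=\lceil4k/\sigma^2\rceil$ satisfies the last assumption whenever $\lambda\ge9\|X^\top e\|_\infty/\sigma$.

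For MCP, the assumption on $\rho$ is $1/\theta\le\sigma=\sqrt\kappa\,(1-\delta)$. Guaranteeing convexity along sparse directions would require $1/\theta\le1-\delta$. With $\theta=3$, these two conditions allow $\delta\le0.94$ and $\delta\le2/3$ respectively.

The pruned algorithm does stop if line 1 returns global minimizers. Indeed, $w_t$ is supported in $\mathcal A_{t+1}$ but is not stationary on it, so $f$ decreases strictly and no working set recurs. For the Lasso, MCP and SCAD, any solver with $f(w_{t+1})<f(w_t)$ suffices. For these penalties, each restricted stationary point is a critical point of one of finitely many quadratics, and a quadratic is constant on its critical set.

The next result makes no assumption on $y$.

**Theorem 3.** *Let $\lambda=0$, $T=\lceil\kappa k\rceil$ and $\delta_{T+k}\le\delta$. After at most $T$ selections, Algorithm 1 without pruning satisfies*
$$\|y-Xw_t\|\le\min_{\|w\|_0\le k}\|y-Xw\|.$$

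The proof is in the supplementary material. Liu and Barber (2020) show that $(2\kappa-1)k$ is the best sparsity at which iterative thresholding, with any operator, guarantees this value in the limit. Axiotis and Sviridenko (2020) reach it up to an additive error with $(12\tilde\kappa+6)k$ features. Their $\tilde\kappa\le\kappa$ uses the upper eigenvalue of order two, so their bound remains smaller when $\tilde\kappa\ll\kappa$. On the computational hardness of a sublinear dependence on $\kappa$, see Lin et al. (2026).

**Approximate inner solutions.** Suppose that line 1 meets each condition (2) on $\mathcal A_t$ only up to a tolerance $\xi$. For $j\in\mathcal A_t$, replace $z_{t,j}$ by the nearest value that satisfies (2). This adds a vector of norm at most $\xi\sqrt m$ to $X_{\mathcal U}^\top e$, which is the only way noise enters the proofs. Theorems 1 and 2 therefore hold with $\varepsilon_m+\xi\sqrt m$ in place of $\varepsilon_m$, and with stationarity up to $\xi$. The tolerance need not decrease along the run.

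## 4 Worst-case comparisons

**Set-up.** A *selection rule* picks features one after another. It knows $y$, $X^\top y$, all column norms and all parameters. On picking $j$, it also learns $x_j$ and $X^\top x_j$. Its computations are unrestricted, and we count the distinct features it picks.

Such a rule can correlate all features with the residual of any model built on its picks. The class therefore includes MaxVC, FireWorks, Blitz, SquareWorks, forward stepwise regression, homotopy and iterative hard thresholding, with or without pruning.

**Theorem 4.** *Let $k\ge3$ and $\delta\in(0,1)$, and fix a deterministic selection rule. All designs below have columns of equal norm. In (i) and (ii), $d\ge N>k$, $e=0$, and the non-zero weights of $w^\star$ equal any prescribed $a>0$.*

*(i) There is an instance with $\delta_d\le\delta$ on which the rule needs at least $N$ picks to cover $\mathcal S$.*

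*(ii) There is an instance with $\delta_{N-k}\le\delta$ on which it needs all $d$ picks. For a randomized rule, some such instance requires at least $(d+1)/(k+1)$ picks in expectation.*

*(iii) If $d\ge(\kappa+1)k$, there are a design with $\delta_d\le\delta$ and a response for which the rule needs at least $\kappa(k-1)+1$ picks to match the best $k$-sparse fit.*

When $N=k$, the conclusion of (i) is trivial. Together with Corollary 1, part (i) shows that $N$ is the exact minimax number of selections over designs with $\delta_{N+1}\le\delta$. Part (ii) shows that lowering the order of this assumption by $k+1$ destroys every guarantee independent of $d$. Part (iii) shows that the constant in Theorem 3 is optimal for large $k$.

**FireWorks and MaxVC.** We compare the existing rules at $\lambda=0$ and $e=0$, starting from the empty set and adding one feature per iteration without pruning. FireWorks is then given by (6). In this form it is essentially the greedy inverse scale space method of Moeller and Zhang (2016).

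**Proposition 2.** *If $\delta_m\le\delta$ for $m=\lfloor16\kappa k\rfloor+k+1$, FireWorks returns $w^\star$ after at most $16\kappa k$ selections.*

**Proposition 3.** *For each of MaxVC and FireWorks and every $\omega>0$, there is a $k$ for which the following holds with arbitrarily large $\kappa$. Some design with unit columns, whose Gram matrix has condition number $\kappa$, and some $k$-sparse target make the rule select at least $(1-\omega)\kappa k$ features.*

Since $N\sim\kappa k/4$ as $\kappa\to\infty$, both rules can lose a factor approaching four. For FireWorks the cause is cancellation. Early residuals can push a relevant feature toward the wrong side of its constraint, which doubles the distance it must travel. Squared correlations cannot cancel.

## 5 Conclusion

Applying the feasible residual line search to squared correlations gives a selection rule with an exactly optimal worst case, at no extra cost per iteration. The guarantee holds for every concave penalty in our class and for whichever stationary points the inner solver returns.

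Our lower bounds concern rules that see unselected features only through correlations, and they do not apply to arbitrary polynomial-time algorithms. The comparison with FireWorks and MaxVC is proved at $\lambda=0$. We do not bound the number of iterations with pruning, and we have not run numerical experiments.

## A Supplementary material

### A.1 Proof of Lemma 1

Put $h=w^\star-w$ and $\varepsilon=\varepsilon_m$, so that $z=X^\top Xh+X^\top e$. Outside $\mathcal S$ we have $h_j=-w_j$, hence $h_jz_j\le0$ by (3). Therefore
$$(1-\delta)\|h\|^2\le h^\top z-h^\top X^\top e\le\|h\|(\|z_{\mathcal S}\|+\varepsilon),$$
which is (4).

Since $X_{\mathcal U}^\top X_{\mathcal U}-I$ has operator norm at most $\delta$,
$$\|z_{\mathcal U}-h_{\mathcal U}\|\le\delta\|h\|+\varepsilon.\tag{7}$$
Write $Z=\|z_{\mathcal S}\|$, $H=\|h_{\mathcal S}\|$ and $W=\|w_{\mathcal U\setminus\mathcal S}\|$. Let $V$ be the square root appearing in (5), so that $V\ge\sigma W$. For $j\notin\mathcal S$,
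$$(z_j-h_j)^2=(|z_j|+|w_j|)^2\ge(|z_j|+\sigma|w_j|)^2+\delta^2w_j^2 .$$
Squaring (7) thus gives
$$(H-Z)^2+V^2+\delta^2W^2\le\delta^2(H^2+W^2)+2\delta\varepsilon(H+W)+\varepsilon^2 .$$
With $B=\delta Z+\varepsilon$ and $x=H-Z$, this becomes
$$V^2\le(\delta x+B)^2-x^2+2\delta\varepsilon W=\frac{B^2}{\sigma^2}-\Big(\sigma x-\frac{\delta B}\sigma\Big)^2+2\delta\varepsilon W .$$
Hence $(\sigma V)^2\le B^2+2\varepsilon\,\sigma V$. This implies $\sigma V\le B+2\varepsilon$, which is (5). ∎

### A.2 Proof of Theorem 2

The size bound holds at $t=0$. Assume it for all $t<T$, and let $\mathcal B=\mathcal A_T\setminus\mathcal S$. Only one feature is added per iteration, so $|\mathcal B|\le q$. For $t<T$, the set $\mathcal U_t=\mathcal S\cup\mathcal A_t\cup\mathcal B$ therefore has at most $m$ elements.

For every $j$ we have $v_{t,j}\le(|z_{t,j}|+\sigma|w_{t,j}|)^2$. This is an equality when $w_{t,j}=0$. Otherwise $v_{t,j}=\lambda^2$, and $|z_{t,j}|=\rho'(|w_{t,j}|)\ge\lambda-\sigma|w_{t,j}|$. So (5), applied with $\mathcal U_t$, gives
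$$\sigma\Big(\sum_{j\in\mathcal B}v_{t,j}\Big)^{1/2}\le\delta\|z_{t,\mathcal S}\|+3\varepsilon_m .$$
Apply the weighted seminorm as in Theorem 1. Proposition 1, with equality on $\mathcal B$, yields
$$\sigma\sqrt{|\mathcal B|(1+\lambda^2\Theta_T)}\le\delta\sqrt{k(1+\lambda^2\Theta_T)}+3\varepsilon_m\sqrt{\Theta_T}.$$
Thus $\sigma\sqrt{|\mathcal B|}\le\delta\sqrt k+3\varepsilon_m/\lambda<\sigma\sqrt q$, which completes the induction. At a returned point $\|z_{\mathcal S}\|\le\lambda\sqrt k$, and (4) gives the error bound. ∎

### A.3 Proof of Theorem 3

Here $w_t$ is the least squares fit on $\mathcal A_t$. If the algorithm stops, then $X^\top r_t=0$ and $w_t$ is a global least squares solution. Otherwise, take any $w^\star$ whose support $\mathcal S$ has at most $k$ elements, put $e=y-Xw^\star$, and suppose that $\|r_T\|>\|e\|$.

Let $t<T$. The vector $r_T$ is orthogonal to the range of $X_{\mathcal A_T}$, and this range contains $r_t-r_T$. Hence
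$$\|z_{t,\mathcal A_T}\|^2=\|X_{\mathcal A_T}^\top(r_t-r_T)\|^2\le(1+\delta)(\|r_t\|^2-\|r_T\|^2).$$
Put $h=w^\star-w_t$. Since $e=r_t-Xh$ and $z_t$ vanishes on $\mathcal A_t$,
$$\|r_t\|^2-\|e\|^2=2h^\top z_t-\|Xh\|^2\le2\|h\|\|z_{t,\mathcal S}\|-(1-\delta)\|h\|^2\le\frac{\|z_{t,\mathcal S}\|^2}{1-\delta}.$$
It follows that $\|z_{t,\mathcal A_T}\|^2<\kappa\|z_{t,\mathcal S}\|^2$. Multiply by $\eta_t$ and sum over $t<T$. Since $\eta_0>0$, Proposition 1 gives $T<\kappa k$, a contradiction. ∎

### A.4 Proof of Theorem 4

Let $g_0,g_1,\dots$ be orthonormal. Let $u_1,\dots,u_k$ be a *simplex* orthogonal to them, meaning unit vectors with pairwise inner products $-1/(k-1)$. They sum to zero, and their Gram matrix is $\frac k{k-1}(I-\frac1k\mathbf 1\mathbf 1^\top)$.

**(i)** Put $q=N-k$. We use three kinds of columns, all of squared norm $1+1/N$:

- relevant columns $N^{-1/2}g_0+u_i$, for $1\le i\le k$;
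- decoys $N^{-1/2}g_0+g_i$, for $1\le i\le q$;
- idle columns $\sqrt{1+1/N}\,g_i$, for $q<i\le d-k$.

The Gram matrix has eigenvalue $1+1/(k-1)$ on zero-sum weights over the relevant columns, $1$ on zero-sum weights over the decoys, and $1+1/N$ on the idle columns. On the plane spanned by the normalized indicators of the relevant columns and of the decoys, it acts as
$$\frac1N\begin{pmatrix}k&\sqrt{kq}\\\sqrt{kq}&q+N\end{pmatrix}.$$
This matrix has trace $2$ and determinant $k/N$, so its eigenvalues are $1\pm\sqrt{1-k/N}$. Since $k\ge3$ and $k+1\le N\le k/(1-\delta^2)$,
$$\frac1N\le\frac1{k-1}\le\frac1{\sqrt{k+1}}\le\sqrt{1-k/N}\le\delta .$$
Thus $\delta_d\le\delta$.

The response is $y=akN^{-1/2}g_0$. Every relevant column and every decoy has inner product $ak/N$ with $y$, $1/N$ with each decoy other than itself, and $0$ with each idle column.

Place the idle columns last. Whenever the rule picks a new index among the first $N$, assign it the next unused decoy, until the decoys run out. By the preceding paragraph, the information given to the rule is consistent with every assignment of the remaining columns. On the resulting instance, all $q$ decoys are picked before any relevant column. Covering $\mathcal S$ therefore takes at least $q+k=N$ picks.

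**(ii)** Use $d-k$ decoys and no idle columns. Any $N-k$ columns are contained in a set of $k$ relevant columns and $q$ decoys, so $\delta_{N-k}\le\delta$. The same argument forces $d$ picks.

For a randomized rule, permute the columns uniformly at random. Until a relevant column is picked, the conditional law of $\mathcal S$ is uniform over the $k$-subsets of unpicked indices. The first success thus takes $(d+1)/(k+1)$ picks on average, and some permutation requires at least this many in expectation.

**(iii)** This example is in the spirit of the lower bound of Foster et al. (2015) discussed by Axiotis and Sviridenko (2020). Define $c>0$ by $c^{-2}=\kappa(k-1)+1$. Take the relevant columns $cg_0+\sqrt{1-c^2}\,u_i$, the decoys $g_1,\dots,g_{d-k}$, and
$$y=c^{-1}g_0+\sum_{i=1}^{d-k}g_i .$$
The Gram eigenvalues are $kc^2\le1\le\kappa kc^2$, so $\delta_d\le\delta$ after rescaling.

Every column has inner product $1$ with $y$, and each decoy is orthogonal to all other columns. As in (i), we can make the first $d-k$ picks decoys. A fit on $T$ decoys lowers the squared residual by at most $T$. The relevant columns have $g_0$ in their span and lower it by $c^{-2}$. Matching them therefore takes at least $c^{-2}$ picks. ∎

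### A.5 Proof of Proposition 2

Suppose that FireWorks makes $T=\lfloor16\kappa k\rfloor+1$ selections. For $\tau\in[\Theta_t,\Theta_{t+1})$, write $r(\tau)=r_t$, $z(\tau)=z_t$ and $\mathcal A(\tau)=\mathcal A_t$. Put
$$Q(\tau)=\int_0^\tau z,\qquad p=\int_0^{\Theta_T}r .$$
By (6), $\|Q(\tau)\|_\infty\le1$. A feature enters with $|Q_j|=1$ and has zero correlation afterwards, so
$$T=\|X_{\mathcal A_T}^\top p\|^2\le(1+\delta)\|p\|^2 .$$

The working sets are nested, so $r(\tau')^\top r(\tau)=\|r(\tau)\|^2$ for $\tau'\le\tau$. Hence $\|p\|^2=2\int_0^{\Theta_T}\tau\|r(\tau)\|^2\,d\tau$. We also have
$$\|r(\tau)\|^2=\sum_{j\in\mathcal S\setminus\mathcal A(\tau)}w_j^\star z_j(\tau),\qquad\|r(\tau)\|^2\ge(1-\delta)\sum_{j\in\mathcal S\setminus\mathcal A(\tau)}(w_j^\star)^2 .$$
Subtracting the inequality from twice the identity gives
$$\|r(\tau)\|^2\le\sum_{j\in\mathcal S\setminus\mathcal A(\tau)}\big(2w_j^\star z_j(\tau)-(1-\delta)(w_j^\star)^2\big).$$

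Let $\tau_j\le\Theta_T$ be the time that $j$ spends outside the working set. Integration by parts gives
$$\Big|\int_0^{\tau_j}\tau z_j(\tau)\,d\tau\Big|=\Big|\int_0^{\tau_j}\big(Q_j(\tau_j)-Q_j(\tau)\big)\,d\tau\Big|\le2\tau_j .$$
Therefore
$$\|p\|^2\le\sum_{j\in\mathcal S}\big(8|w_j^\star|\tau_j-(1-\delta)(w_j^\star\tau_j)^2\big)\le\frac{16k}{1-\delta}.$$
This gives $T\le16\kappa k$, a contradiction. So the algorithm stops earlier, with $X^\top X(w^\star-w_t)=0$. Since $\delta_m<1$, this forces $w_t=w^\star$. ∎

### A.6 Proof of Proposition 3

Fix $c\in(0,1)$, let the integer $s$ tend to infinity, and put $q=s^2$. All vectors $g_i$ and $g_i'$ below are orthonormal. Those with $i\ge1$ serve as decoy columns.

Relevant columns come in groups of fixed sizes. A group of size $\ell\ge2$ with center $\mu$ consists of the unit vectors $\mu+\sqrt{1-\|\mu\|^2}\,u_i$, where $u_1,\dots,u_\ell$ is a simplex orthogonal to everything else. The columns of a group average to $\mu$, so any combination of centers is a sparse target.

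**Condition number.** In both examples the centers tend to zero, and their components $\mu^\perp$ orthogonal to the decoys are non-zero and mutually orthogonal. Zero-sum weights on a group are eigenvectors of the Gram matrix, with eigenvalue $\ell/(\ell-1)+o(1)$. On the orthogonal complement of these eigenvectors, $X$ acts in suitable orthonormal bases as
$$\begin{pmatrix}I&0\\0&D\end{pmatrix}\begin{pmatrix}I&E\\0&I\end{pmatrix},$$
where $\|E\|\to0$ and $D$ is diagonal with entries $\sqrt\ell\,\|\mu^\perp\|$. Taking the maximum and minimum over the groups, we get
$$\kappa\sim\frac{\max\,\ell/(\ell-1)}{\min\,\ell\|\mu^\perp\|^2}.\tag{8}$$

**MaxVC.** Take one group, of size $k$ and center $y=\sum_{i=0}^qa_ig_i$, where $a_i>0$ and
$$a_0^2=\frac c{s+q},\qquad a_i^2=\frac c{(s+i-1)(s+i)}\quad(1\le i\le q).$$
Once $g_1,\dots,g_t$ have been selected, every relevant column has correlation $y^\top r_t=\|r_t\|^2=c/(s+t)$. The largest decoy correlation is $a_{t+1}$, which exceeds this as soon as $c<s/(s+1)$. So all $q$ decoys are selected. By (8), $q\sim c(k-1)\kappa$, and it remains to take $c$ close to $1$ and $k$ large.

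**FireWorks.** Take the decoys $g_1',\dots,g_s'$ with average $\bar g'$, and $g_1,\dots,g_q$ with average $\bar g$. Take two groups, of sizes $2\le k_1\le k_2$, with
$$\mu_1=\tfrac14\Big(\bar g'+\frac{g_0'}{\sqrt s}\Big),\qquad\mu_2=c\Big(\bar g+\frac{g_0}{\sqrt q}-\bar g'\Big),\qquad y=8\mu_1+\mu_2 .$$
The initial correlations are:

| $g_i'$ | group 1 | group 2 | $g_i$ |
|---|---|---|---|
| $(2-c)/s$ | $(1-c/4)/s$ | $-c(2-c)/s+2c^2/q$ | $c/q$ |

Let $Q=\sum_t\eta_tz_t$ be the accumulated correlation. For large $s$, the first step brings $Q$ to $1$ on every $g_i'$. It leaves $Q$ in $(0,1)$ on group 1, at $-c+o(1)$ on group 2, and at $o(1)$ on every $g_i$. An unselected $g_i'$ keeps its positive correlation, so all the $g_i'$ enter through steps of length zero.

With the $g_i'$ projected out, group 1 is orthogonal to group 2 and to the $g_i$, so its selections do not affect them. Until a column of group 2 or some $g_i$ enters, their correlations are $2c^2/q$ and $c/q$ respectively. Thus $Q$ reaches $1$ on the $g_i$ when it equals $-c+2c+o(1)<1$ on group 2. All $q$ of these decoys then enter through steps of length zero.

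By (8), $q\sim c^2(1-1/k_1)\,k_2\,\kappa$. Taking $c$ close to $1$, then $k_1$ large, then $k_2/k_1$ large proves the claim with $k=k_1+k_2$. ∎
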